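\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{\Large\bf A short proof of the generalised Mar\v{c}enko-Pastur and Bessel laws\\
for power-law Wishart-Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two large-$N$ laws found by Akemann and Vivo for the power-law deformation of the Wishart-Laguerre ensembles. It treats all Dyson indices $\beta>0$ at once, and rests on one integration by parts and on the monotonicity of a Coulomb gas in its boundary conditions. For the Gaussian potential we obtain the generalised Mar\v{c}enko-Pastur law and, when the difference of the matrix dimensions is fixed, the generalised Bessel law at the hard edge. The densities converge locally uniformly. The same argument proves that the generalised Bessel law is universal among polynomial potentials whose two highest coefficients are positive, at fixed variance parameter and with the double scaling adapted to the degree of the potential. Two examples show that the original, unrestricted universality statement is false.
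\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}

Sample covariance matrices of Gaussian data form the Wishart-Laguerre (WL) ensembles, with Dyson index $\beta=1,2$ or $4$ for real, complex or quaternion entries. When the $M\times N$ data matrix is large, their spectrum is described on two scales. The macroscopic density is that of Mar\v{c}enko and Pastur (MP) \cite{MP}. If $M-N$ stays fixed, the smallest eigenvalues press against the hard edge at the origin and follow the Bessel law \cite{F93,NF,FNH}.

Motivated by the fat tails of financial data, Akemann and Vivo \cite{AV} replaced the exponential weight by a power. Their main result is that, in a double scaling limit, both laws are averaged over a gamma distributed scale. The macroscopic density had been found for $\beta=1$ by Burda, G\"orlich and Wac\l aw \cite{BGW}. It is also asserted in \cite{AV} that the microscopic law does not depend on the polynomial potential $V$.

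The derivation in \cite{AV} writes the correlation functions as integral transforms of those of WL, computes a ratio of partition functions, and inserts known asymptotics under the integral; see also \cite{AAV}. For a Gaussian potential the transform amounts to dividing the matrix by an independent random variable, as Bohigas, de Carvalho and Pato pointed out in the Wigner-Dyson case \cite{BCP}. This is the shortest route known to us, but it leaves the analysis to the limit theorems for WL. For other potentials no such division is available in general. Moreover the theorem that must then be quoted, hard edge universality, is a substantial one. It has been obtained from the asymptotics of orthogonal polynomials \cite{ADMN}, by Riemann-Hilbert analysis for $\beta=1,2,4$ \cite{DGKV}, and from limits of random operators under a convexity assumption \cite{RR,RW,Kwak}.

Here we prove both laws directly from the joint density of the eigenvalues. An integration by parts shows that the resolvent on the negative axis nearly solves a quadratic equation. On the macroscopic scale this gives the MP law. On the microscopic scale it says that the $j$-th eigenvalue grows like $\pi^2j^2/\xi$, for an explicit random scale $\xi$. The low eigenvalues depend monotonically on the high ones, and so this growth determines their law. The proof needs no partition functions, (skew) orthogonal polynomials, equilibrium measures or operator limits. Apart from standard analysis it uses the FKG inequality and a classical Tauberian theorem, both stated below. The Bessel function formulae for the undeformed Gaussian ensembles are quoted only at the end, to write the answer in closed form.

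For the Gaussian potential we obtain both laws in the whole range of parameters of \cite{AV}. The universality statement has to be corrected, because it is false as printed. The double scaling must depend on the degree of $V$, and even then $V(\la)=\la^2$ does not obey the same law. We prove it, with the corrected scaling and a fixed variance parameter, for every $V(\la)=\la^d+v\la^{d-1}+\ldots$ with $v>0$. No convexity is required.

The tools we use have been used before. The integration by parts is the usual loop equation \cite{Joh}, and short resolvent proofs of the MP law are well known, see e.g.\ \cite{Yaskov}. Bourgade and Huang \cite{BH} characterise bulk and soft edge statistics by the full hierarchy of loop equations; we extract only a law of large numbers and a priori bounds. Positive association of Wishart eigenvalues goes back to Dykstra and Hewett \cite{DH}. Liu and Zhang \cite{LZ} combine it with loop equations, and compare gases with frozen external particles, in their study of large gaps. Infinite log-gases were described through their conditional laws in \cite{DHLM}. Closest to our hard edge argument is the work of Molag and Stevens \cite{MS}, which builds on \cite{Lub,KM}. For $\beta=2$ they squeeze the conditional weight between two rescaled ones, and show by a Riemann-Hilbert analysis that external points growing like $\pi^2j^2$ produce the Bessel kernel. Our observation is that squeezing the laws themselves works for every $\beta$ and requires no asymptotic analysis of the comparison ensembles.

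Section \ref{finiteN} defines the model and gives two finite-$N$ identities. The macroscopic law is proved in section \ref{macro} and the microscopic law in section \ref{micro}. Section \ref{limits} contains the counterexamples, and section \ref{con} our conclusions. An appendix upgrades convergence in law at the hard edge to convergence of densities.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definition of the model and two finite-$N$ identities}\label{finiteN}

Let $M=N+\nu$ with $\nu\geq0$, and put $a=\frac\beta2(\nu+1)-1$. In the model of \cite{AV} the ordered eigenvalues $0<\la_1<\ldots<\la_N$ have a joint density proportional to
\begin{equation}\label{jpdf}
J_N(\la)\Big(1+\frac{n\beta}{\ga}\sum_{i=1}^NV(\la_i)\Big)^{-\ga},
\qquad
J_N(\la)=\prod_{i=1}^N\la_i^{a}\prod_{i<j}(\la_j-\la_i)^\beta .
\end{equation}
We take this as the definition for any $\beta>0$. The variance parameter $n>0$ may depend on $N$. The potential $V$ is a fixed polynomial of degree $d\ge1$, made monic by absorbing its positive leading coefficient into $n$. We write $R_k$ for the $k$-point correlation function, so that $R_1$ has total mass $N$.

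The measure $J_N(\la)d\la$ is homogeneous of degree $D=\beta NM/2$. We tie $\ga$ to $N$ by
\begin{equation}\label{scaling}
d\ga=D+\al+1,\qquad \al>-1\ \text{fixed}.
\end{equation}
For $d=1$ this is the double scaling of \cite{AV}. Nothing below changes if $d\ga-D-1$ only tends to $\al$. Throughout, $\eta$ denotes a gamma variable with density $\eta^\al e^{-\eta}/\Gamma(\al+1)$. Constants $C$ do not depend on $N$, and estimates are meant for all sufficiently large $N$.

\subsection{Division by a gamma variable}

Let $\mu=(\mu_1,\ldots,\mu_N)$ be the standard Gaussian WL ensemble, with density proportional to $J_N(\mu)\exp[-\frac{\beta M}2\sum_i\mu_i]$, and let $\eta$ be independent of it. By homogeneity, the density of $x=\mu/\eta$ is proportional to
\[
J_N(x)\int_0^\infty d\eta\ \eta^{\al+D}\,e^{-\eta(1+\frac{\beta M}2\sum_ix_i)}
\ \propto\ J_N(x)\Big(1+\frac{\beta M}2\sum_ix_i\Big)^{-(D+\al+1)} .
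\]
Hence for $V(\la)=\la$ we have, as in \cite{BCP}, the identity in law
\begin{equation}\label{divide}
\la=\frac{\ga M}{2n}\,\frac{\mu}{\eta}\ .
\end{equation}
It expresses every $R_k$ at finite $N$ as a gamma average of its WL counterpart. Homogeneity also gives $\E\sum_i\mu_i=N$, so for $\al>0$ the mean eigenvalue is $\ga M/(2n\al)$.

\subsection{Integration by parts}

Consider any probability density proportional to $J_Ne^{-H}$, with $H$ smooth. Let $\psi$ be smooth, bounded and Lipschitz on $[0,\infty)$ with $\psi(0)=0$, and put $L_\psi=\sum_i\psi(\la_i)\partial_i$. The flow of this vector field exists for all times and preserves the region $0<\la_1<\ldots<\la_N$. Integration by parts therefore produces no boundary terms:
\begin{equation}\label{ibp}
\E[L_\psi F]=-\E[A_\psi F],\qquad
A_\psi=\sum_i\Big(\psi'(\la_i)+a\frac{\psi(\la_i)}{\la_i}\Big)
+\beta\sum_{i<j}\frac{\psi(\la_i)-\psi(\la_j)}{\la_i-\la_j}-L_\psi H .
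\end{equation}
This holds for smooth $F$ such that $F$, $L_\psi F$ and $A_\psi F$ are integrable.

For $z>0$ choose $\psi(\la)=z\la/(z+\la)$, write $L=L_\psi$, and define
\[
u_i=\frac z{z+\la_i}\ ,\qquad G=G(z)=\sum_iu_i\ .
\]
Then $\psi'(\la_i)=u_i^2$, $\psi(\la_i)/\la_i=u_i$, and the difference quotient equals $u_iu_j$. Thus
\[
A_\psi=\frac\beta2\,G(G+\nu)-LH+\Big(\frac\beta2-1\Big)\sum_iu_i(1-u_i),
\qquad LG=-\sum_iu_i^2(1-u_i).
\]
Since $0<u_i<1$, we arrive at the inequality behind both large-$N$ limits:
\begin{equation}\label{loop}
\Big|\,\E\Big[\Big(\frac\beta2\,G(G+\nu)-LH\Big)F\Big]\Big|
\ \le\ \E\Big[\,|LF|+\Big|\frac\beta2-1\Big|\,G\,|F|\,\Big],
\qquad |LG|\le G .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Macroscopic large-$N$ limit for the Gaussian potential}\label{macro}

In this section $V(\la)=\la$ and $c_N=N/M\to c\in(0,1]$. Square and rectangular matrices are treated together. Put $X_\pm=(c^{-1/2}\pm1)^2$.

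\subsection{The standard Mar\v{c}enko-Pastur law}

For the ensemble $\mu$ we have $LH=\frac{\beta M}2z(N-G)$. In terms of $g=G/N\in(0,1)$,
\[
\frac\beta2\,G(G+\nu)-LH=D\,q_N(g),\qquad q_N(g)=c_Ng^2+(1-c_N+z)g-z .
\]
Take $F=q_N(g)$ in eq.\ \eqref{loop}. At fixed $z$ both $F$ and $LF$ are bounded uniformly in $N$, so
\[
\E\,q_N(g)^2\le CN/D\to0 .
\]
On $[0,\infty)$ we have $q_N'\geq z$. Hence $g$ converges in $L^2$ to the positive root of the limiting quadratic,
\[
g_c(z)=\frac{\sqrt{(1-c+z)^2+4cz}-(1-c+z)}{2c}\ .
\]
The elementary integral
\[
I(z)=\int_{cX_-}^{cX_+}ds\,\frac{\sqrt{(s-cX_-)(cX_+-s)}}{z+s}
=\pi\Big(z+1+c-\sqrt{(1-c+z)^2+4cz}\Big)
\]
shows that $g_c(z)=(I(0)-I(z))/(2\pi c)$. With $s=ct$ this reads
\begin{equation}\label{MPlaw}
\E\,\frac1N\sum_if(\mu_i)\ \to\
\int_{X_-}^{X_+}dt\ f(ct)\,\frac{\sqrt{(t-X_-)(X_+-t)}}{2\pi t}
\end{equation}
for $f(s)=z/(z+s)$. By partial fractions the closed linear span of these functions is an algebra. The Stone-Weierstrass theorem then extends eq.\ \eqref{MPlaw} to all continuous $f$ on $[0,\infty)$ that vanish at infinity.

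\subsection{The generalised Mar\v{c}enko-Pastur law}

For $\al\neq0$ we measure the eigenvalues in units of $\ell=\ga M/(2n|\al|)$, which is their mean when $\al>0$. By eq.\ \eqref{divide}, $\la_i/\ell=|\al|\mu_i/\eta$. Conditioning on $\mu$ gives the exact formula
\[
\frac\ell N\,R_1(\ell x)=\E\,\frac1N\sum_if_x(\mu_i),\qquad
f_x(s)=\frac{1}{x\,\Gamma(\al+1)}\Big(\frac{|\al|s}{x}\Big)^{\al+1}e^{-|\al|s/x}.
\]
The function $f_x$ is continuous, vanishes at infinity, and depends continuously on $x>0$ in the supremum norm. Inserting it into eq.\ \eqref{MPlaw} proves the first law.

\begin{theorem}\label{thm1}
Let $V(\la)=\la$, $\beta>0$ and $N/M\to c\in(0,1]$, with $n>0$ arbitrary. Assume eq.\ \eqref{scaling} with $\al\ne0$. Then $\frac\ell NR_1(\ell x)$ converges, locally uniformly in $x>0$, to
\begin{equation}\label{genMP}
\rho_\al(x)=\frac1{2\pi c|\al|\Gamma(\al+1)}\Big(\frac{c|\al|}x\Big)^{\al+2}
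\int_{X_-}^{X_+}dt\ e^{-c|\al|t/x}\,t^\al\sqrt{(t-X_-)(X_+-t)}\ .
\end{equation}
\end{theorem}

The power-law tail $x^{-(\al+2)}$ can be read off directly. At $c=1$ the substitution $t=4s$ gives Euler's integral for ${}_1F_1(\al+\frac32;\al+3;-4|\al|/x)$, which is the generalised semi-circle of \cite{AV}. The value $\al=0$ is excluded only by the choice of the unit $\ell$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universal microscopic large-$N$ limit}\label{micro}

From now on $\nu$ is fixed, so that $\ga$ is of order $N^2$. We absorb the $1$ in eq.\ \eqref{jpdf} into the potential,
\begin{equation}\label{Udef}
U(\la)=V(\la)+\frac{\ga}{n\beta N}=\la^d+v\la^{d-1}+\ldots,\qquad
W=\sum_iU(\la_i),\qquad H=\ga\log W ,
\end{equation}
and assume one of the following:
\begin{itemize}
\item[(a)] $V(\la)=\la$ and $n>0$ is arbitrary;
\item[(b)] $d\ge2$, $v>0$, and $n$ is fixed, or more generally $\inf_N n>0$ and $n=o(N)$;
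\item[(c)] $d\ge2$, $v>0$, $V$ has no negative coefficient, and $\inf_Nn>0$.
\end{itemize}
In each case $U(\la)\ge\la^d+\frac v2\la^{d-1}$ on $[0,\infty)$ for large $N$. In case (b) this is because $V-\la^d-\frac v2\la^{d-1}$ is bounded below, while the added constant tends to infinity.

Until the end of subsection \ref{mono} we choose the unit of $\la$ so that $v=8d/\beta$, keeping $U$ monic. For $d=1$ this makes $U$ independent of $N$. For $d\geq2$ only its constant term depends on $N$, and that term is $O(N)$.

\subsection{The random scale}

Let $p_k=\sum_i\la_i^k$. The role of $\eta$ will be played by the variable $\xi$ in
\[
\xi=\ga v\,\frac{p_{d-1}}{p_d}\ ,\qquad
W=p_d\Big(1+(1+\varepsilon)\frac\xi\ga\Big).
\]
The second equation defines $\varepsilon$, and the lower bound on $U$ gives $\varepsilon\ge-\frac12$. From $p_d\le\la_Np_{d-1}$ we get $\la_N\ge\ga v/\xi$, and therefore
\begin{equation}\label{ratio}
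\frac{p_{k-1}}{p_k}\le\frac N{\la_N}\le\frac{C\xi}N\qquad(k\ge1).
\end{equation}
Together with $W\geq p_d$, $p_0=N$ and $\partial_iH=\ga U'(\la_i)/W$, this implies
\begin{equation}\label{bounds}
\frac\ga W\le\frac{C\xi^d}N\ ,\qquad
S\equiv\sum_i|\partial_iH|\le C(1+\xi)^d,\qquad
\sum_i|\partial_i\xi|\le\frac{C\xi^2}N\ .
\end{equation}
For $d=1$ we have $\varepsilon=0$, and for $d\geq2$ eq.\ \eqref{ratio} gives
\begin{equation}\label{eps}
|\varepsilon|=\frac{|W-p_d-vp_{d-1}|}{vp_{d-1}}
\le\frac{C(1+\xi)^d}{N}+\frac{CN^2}{p_{d-1}}\le C(1+\xi)^d .
\end{equation}

Now use $\xi$, which is homogeneous of degree $-1$, as a radial coordinate. By eq.\ \eqref{scaling} the measure $p_d^{-\ga}J_Nd\la$ has degree $-(\al+1)$. The joint law of the direction $\omega=\la/|\la|$ and of $\xi$ is therefore
\begin{equation}\label{radial}
\sigma_N(d\omega)\ \xi^\al\,w\,d\xi,\qquad
w=\Big(1+(1+\varepsilon)\frac\xi\ga\Big)^{-\ga},
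\end{equation}
for some measure $\sigma_N$ that we never need to know. For any fixed $m\le\ga$ we have $w\le(1+\xi/2m)^{-m}$. On $\{\xi\le r\}$, eq.\ \eqref{eps} bounds $w$ below by a positive constant independent of $N$ and $\omega$. Conditioning on $\omega$, we see that each moment of $\xi$ stays bounded as $N\to\infty$. The same then holds for $S$.

Next take $F=G^{2k-2}$ in eq.\ \eqref{loop}. Since $|LH|\le zS$, H\"older's inequality gives
$\frac\beta2\|G\|_{2k}^2\le z\|S\|_k+2k+C\|G\|_{2k}$, where $\|\cdot\|_k$ is the $L^k$ norm. Thus
\begin{equation}\label{Gmom}
\|G(z)\|_{2k}\le C_k\sqrt z\qquad(z\ge1).
\end{equation}
The event $\la_j\le t$ forces $G(1+t)\ge j/2$. Markov's inequality, followed by integration against $dt/(1+t)^2$, yields
\begin{equation}\label{tight}
\Prob(\la_j\le t)\le\min\Big\{1,\frac{C(1+t)^2}{j^4}\Big\},\qquad
\E\,\frac1{1+\la_j}\le\frac C{j^2}\ .
\end{equation}

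In particular, with probability tending to one, half of the eigenvalues exceed $N^{3/2}$. By eq.\ \eqref{eps}, $\varepsilon\to0$ in probability. Hence $e^{-\xi}/w\to1$ in probability, and this ratio is bounded on $\{\xi\le r\}$. For continuous $f$ of compact support in $[0,\infty)$, eq.\ \eqref{radial} now gives
\[
\E f(\xi)=\E\big[f(\xi)e^{-\xi}/w\big]+o(1)
=|\sigma_N|\int_0^\infty d\xi\ \xi^\al e^{-\xi}f(\xi)+o(1),
\]
where $|\sigma_N|$ is the total mass. Since $\xi$ is tight, it converges in law to $\eta$.

\subsection{Growth of the eigenvalues}\label{growth}

Fix $z\geq1$. We have $LH=z\sum_i(1-u_i)\partial_iH$. By eq.\ \eqref{ratio} only the leading term of $U'$ contributes to $\sum_i\partial_iH$, so
\[
\sum_i\partial_iH=\frac dv\,\xi+o(1)=\frac\beta8\,\xi+o(1)
\]
in probability. Splitting the remaining sum at $\la_i=r$ gives $\sum_iu_i|\partial_iH|\le C_rG\ga/W+zS/r$. This is negligible when first $N$ and then $r$ tend to infinity. As all moments are bounded, $LH=\frac\beta8z\xi+o(1)$ in $L^2$.

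We now take $F=G^2-z\xi/4$ in eq.\ \eqref{loop}. The factor multiplying $F$ on the left is $\frac\beta2(F+\nu G)+o(1)$, and $|LF|\le2G^2+o(1)$ by eq.\ \eqref{bounds}. Thus $\|F\|_2^2\le C\|G\|_2\|F\|_2+C\|G\|_2^2+o(1)$. By eq.\ \eqref{Gmom},
\begin{equation}\label{local}
\limsup_{N\to\infty}\ \E\Big(\frac{G(z)^2}z-\frac\xi4\Big)^2\le\frac Cz\ ,
\end{equation}
with $C$ independent of $z$.

Set $\la_j=\infty$ for $j>N$. By eq.\ \eqref{tight} the sequence $\big(1/(1+\la_j)\big)_{j\geq1}$ is tight in $\ell^1$. Choose any subsequence of $N$ along which it converges in law jointly with $\xi$, and keep the letters $\la_j$, $\xi$ and $G$ for the limit. Then $\xi$ is distributed as $\eta$.

Since $G(z)$ is continuous in this topology, eq.\ \eqref{local} passes to the limit by Fatou's lemma. Its right hand side is summable along $z=1,4,9,\ldots$, and $G$ increases with $z$. So almost surely $G(z)\sim\frac12\sqrt{\xi z}$ as $z\to\infty$.

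The Tauberian theorem for Stieltjes transforms \cite[Theorem 1.7.4]{BGT} states that a positive measure $\tau$ on $[0,\infty)$ with $\int\tau(dt)/(z+t)\sim\kappa z^{-1/2}$ as $z\to\infty$ satisfies $\tau[0,t]\sim\frac2\pi\kappa\sqrt t$ as $t\to\infty$. Applied to $\tau=\sum_j\delta_{\la_j}$ it gives
\begin{equation}\label{weyl}
\lim_{j\to\infty}\frac{\xi\la_j}{\pi^2j^2}=1\qquad\text{almost surely}.
\end{equation}

\subsection{Monotonicity and universality}\label{mono}

Freeze all but the lowest $K$ eigenvalues at positions $t=(t_j)_{j>K}$, with $0<t_{K+1}<\infty$ and $\sum_j1/t_j<\infty$. Let $\Pi_K(\,\cdot\,|t)$ be the probability measure on $0<x_1<\ldots<x_K$ with density proportional to
\begin{equation}\label{kernel}
J_K(x)\prod_{i\le K<j}\Big(1-\frac{x_i}{t_j}\Big)_+^\beta .
\end{equation}
For $t_{K+1}=0$ let it be the point mass at the origin. By dominated convergence it is weakly continuous in $\big(1/(1+t_j)\big)_j\in\ell^1$.

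At finite $N$ the law of $\la_1,\ldots,\la_K$ given $\la_{>K}=(\la_j)_{j>K}$ is $\Pi_K(\,\cdot\,|\la_{>K})$ reweighted by $W^{-\ga}$. Along our subsequence $\la_{K+1}$ is tight, by eq.\ \eqref{weyl}. Moving $K$ points within a bounded interval changes $W$ by $O(1)$, while $\ga/W\to0$ in probability. The reweighting thus tends to a constant. In the limit the conditional law is exactly $\Pi_K(\,\cdot\,|\la_{>K})$, which no longer involves $V$.

The measure $\Pi_K$ has two properties. First, multiplying all $t_j$ by a constant multiplies $x$ by the same constant. Second, for bounded $\phi$ decreasing in each variable, its averages satisfy
\begin{equation}\label{order}
t_j\le t_j'\ \text{ for all }j\quad\Longrightarrow\quad
\Pi_K(\phi|t)\ge\Pi_K(\phi|t') .
\end{equation}
To see this, recall the FKG inequality \cite{FKG,KR}: if a probability density on $\mathbb{R}^K$ satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, with maximum and minimum taken coordinatewise, then any two bounded decreasing functions have non-negative covariance. The hypothesis is preserved under products. It holds for functions of one coordinate and for log-concave functions of a difference, such as $(x_j-x_i)_+^\beta$. Hence it holds for eq.\ \eqref{kernel}. Now $\Pi_K(\,\cdot\,|t)$ is $\Pi_K(\,\cdot\,|t')$ reweighted by
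\[
\prod_{i\le K}\Big[\mathbf{1}_{\{x_i<t_{K+1}\}}\prod_{j>K}\Big(\frac{1-x_i/t_j}{1-x_i/t_j'}\Big)^\beta\Big],
\]
which is bounded and decreasing. This proves eq.\ \eqref{order}.

Take $\phi(x)=\exp[-\sum_{i\le m}s_ix_i]$ with $s_i\ge0$, and note that $|\phi(e^\delta x)-\phi(x)|\le|\delta|$. For $K\ge m$ define
\[
\phi_K=\Pi_K\big(\phi\,\big|\,(\pi^2j^2)_{j>K}\big),\qquad
\delta_K=\sup_{j>K}\Big|\log\frac{\xi\la_j}{\pi^2j^2}\Big| .
\]
By eq.\ \eqref{weyl}, $\xi$ is a function of $\la_{>K}$ and $\delta_K\to0$ almost surely. Each frozen point $\xi\la_j$ lies between $e^{-\delta_K}\pi^2j^2$ and $e^{\delta_K}\pi^2j^2$. The two properties of $\Pi_K$ therefore give
\[
\big|\,\E[\phi(\xi\la)\,|\,\la_{>K}]-\phi_K\big|\le\min\{\delta_K,1\}.
\]
Conditioning on $\xi$ and letting $K\to\infty$, we conclude that $\phi_K$ converges and that
\begin{equation}\label{universal}
\E[\phi(\xi\la)\,|\,\xi]=\lim_{K\to\infty}\phi_K .
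\end{equation}
The right hand side is a number determined by $\phi$, $\beta$ and $\nu$. Laplace transforms determine laws, so the sequence $(\xi\la_j)_{j\geq1}$ is independent of $\xi$ and its law depends only on $\beta$ and $\nu$. In particular all subsequences have the same limit.

To identify this law, run the argument for the standard WL ensemble, with $\la=4NM\mu$, $H=\frac{\beta}{8N}\sum_i\la_i$ and $\xi\equiv1$. Here $\partial_iH=\beta/(8N)$, so the facts used about $H$ and $\xi$ are immediate, and eqs.\ \eqref{Gmom}--\eqref{universal} hold as before. Thus $(2\sqrt{NM\mu_j})_{j\geq1}$ has a limit $(\zeta_j)_{j\geq1}$, the standard hard edge process, and the common law of $(\xi\la_j)$ is that of $(\zeta_j^2)$.

\subsection{Generalised Bessel law and first eigenvalue distribution}

We return to the original units and define the microscopic variables
\begin{equation}\label{ydef}
y_j=B\sqrt{\frac{8d\,\la_j}{\beta v}}\ ,\qquad B=\frac{\Gamma(\al+\frac32)}{\Gamma(\al+1)}\ .
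\end{equation}
The constant $B$ is a convention, equal to $b\sqrt\al$ in the notation of \cite{AV}. In the Gaussian case $v=\ga/(n\beta N)$, and $y$ agrees with the variable used there up to a factor $\sqrt{N/M}\to1$. Let $\vartheta^{(\beta)}_\nu(y_1,\ldots,y_k)$ be the correlation functions of $(\zeta_j)$, and let $\wp^{(\beta)}_\nu$ be the density of $\zeta_1$. We have just proved the first assertion of the following theorem. Appendix \ref{pointwise} deduces the other two from it.

\begin{theorem}\label{thm2}
Fix $\beta>0$ and $\nu\ge0$. Assume eq.\ \eqref{scaling} and one of {\rm(a), (b), (c)}. Then $(y_j)_{j\ge1}$ converges in finite-dimensional distributions to $(B\zeta_j/\sqrt\eta)_{j\geq1}$, with $\eta$ independent of $(\zeta_j)$. The correlation functions of the $y_j$ converge, locally uniformly at distinct positive arguments, to
\begin{equation}\label{genBessel}
\vartheta^{(\beta)}_{\al,\nu}(y_1,\ldots,y_k)=\frac1{\Gamma(\al+1)}\int_0^\infty d\eta\ e^{-\eta}\eta^\al
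\Big(\frac{\sqrt\eta}B\Big)^k\,
\vartheta^{(\beta)}_\nu\Big(\frac{\sqrt\eta}By_1,\ldots,\frac{\sqrt\eta}By_k\Big).
\end{equation}
The density of the first eigenvalue converges, locally uniformly on $(0,\infty)$, to the same expression with $k=1$ and $\wp^{(\beta)}_\nu$ in place of $\vartheta^{(\beta)}_\nu$.
\end{theorem}

For the three classical indices, the one-point densities of the undeformed Gaussian ensembles are known in closed form \cite{F93,NF,FNH}. With $J_\nu$ here denoting the Bessel function, they are
\begin{align*}
\vartheta^{(2)}_\nu(y)&=\frac y2\big(J_\nu(y)^2-J_{\nu-1}(y)J_{\nu+1}(y)\big),\\
\vartheta^{(1)}_\nu(y)&=\vartheta^{(2)}_\nu(y)+\frac12J_\nu(y)\Big(1-\int_0^ydt\,J_\nu(t)\Big),\\
\vartheta^{(4)}_\nu(y)&=\vartheta^{(2)}_{2\nu}(2y)-\frac12J_{2\nu}(2y)\int_0^{2y}dt\,J_{2\nu}(t).
\end{align*}
Substituting them into eq.\ \eqref{genBessel} gives the three generalised Bessel densities of \cite{AV}. Every known formula for a higher correlation function or for $\wp^{(\beta)}_\nu$ transfers in the same way. For example, when $a=0$ a common shift of the $\mu_i$ shows that $\Prob(\zeta_1>y)=e^{-\beta y^2/8}$, and so
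\begin{equation}\label{gap}
\lim_{N\to\infty}\Prob(y_1>y)=\Big(1+\frac{\beta y^2}{8B^2}\Big)^{-(\al+1)} .
\end{equation}
This agrees with \cite{AV} both at $\beta=2$, $\nu=0$ and at $\beta=\nu=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two counterexamples to unrestricted universality}\label{limits}

In \cite{AV} the scaling $\ga=D+\al+1$ is kept for potentials of every degree, and no condition is placed on $v$. Both points need correction. We take $\beta=2$ and $\nu=0$, so that $D=N^2$ and $J_N$ is translation invariant.

First let $V(\la)=\la^2+2\la$ and $n=\ga/(2N)$, which gives $U(\la)=(1+\la)^2$. The substitution $1+\la_i=(1+s)(1+\la_i')$ yields, at every $N$,
\[
\Prob(\la_1>s)=(1+s)^{-(2\ga-N^2)} .
\]
Under eq.\ \eqref{scaling} this is exactly eq.\ \eqref{gap}, which checks Theorem \ref{thm2} independently. If instead $\ga=N^2+\al+1$, then $N^2\la_1$ tends to an exponential variable, and no choice of unit produces a power law. The factor $d$ in eq.\ \eqref{scaling} is therefore necessary.

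Second let $V(\la)=\la^2$, so that $v=0$, and assume eq.\ \eqref{scaling}. The computation leading to eq.\ \eqref{divide} shows that $\la$ is a constant multiple of $\mu'/\sqrt{\eta'}$. Here $\mu'$ has density proportional to $J_N(\mu')\exp[-\sum_i\mu_i'^2]$, and $\eta'$ is an independent gamma variable of shape $(\al+1)/2$. As a marginal of a log-concave density, the law of $\mu'_1$ is log-concave \cite{Pre}.

Suppose that in some $N$-dependent unit $\Prob(\la_1>s)\to(1+s)^{-(\al+1)}$, as eq.\ \eqref{gap} would require. Then the rescaled $\mu_1'$ is tight. Any subsequential limit $Z$ of it is log-concave or constant, and so has all moments. Comparing the moments of order $0<u<\al+1$ of $Z/\sqrt{\eta'}$ with those of the assumed limit gives
\[
\E[Z^u]\ \frac{\Gamma\big(\frac{\al+1-u}2\big)}{\Gamma\big(\frac{\al+1}2\big)}
=\frac{\Gamma(1+u)\,\Gamma(\al+1-u)}{\Gamma(\al+1)}\ .
\]
Both sides continue meromorphically to $\mathrm{Re}\,u>0$. The right hand side has a pole at $u=\al+2$ and the left hand side has none, a contradiction. The condition $v>0$ thus cannot be omitted.

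%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and outlook}\label{con}

Both generalised laws follow from eq.\ \eqref{loop}, by testing the approximate quadratic equation for the resolvent against itself. For the macroscopic density at Gaussian potential only the division by a gamma variable has to be added. At the hard edge, monotonicity turns the resulting growth law into uniqueness of the limit, and hence into universality for the potentials of Theorem \ref{thm2}.

The proof also explains why the gamma distribution survives a change of potential. The local scale is set by the total force $\sum_i\partial_iH$, which is asymptotically proportional to $\ga p_{d-1}/p_d$. When $v>0$, the subleading term of the potential supplies an exponential weight in this very quantity. We have not determined the limit for $v\le0$, where this mechanism is absent.

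%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Convergence of the microscopic densities}\label{pointwise}

We use the units $v=8d/\beta$, in which $y=B\sqrt\la$. Let $I_1,\ldots,I_k$ be disjoint compact intervals in $(0,\infty)$, let $f$ be smooth and supported in their product, and put
\[
F=\sum_{i_1,\ldots,i_k}f(\la_{i_1},\ldots,\la_{i_k}),\qquad \E F=\int R_kf .
\]
The function $F$ is continuous in the topology of subsection \ref{growth}, and $|F|\le C\|f\|_\infty G(1)^k$. By eq.\ \eqref{Gmom} it is uniformly integrable. Hence $R_k$ converges weakly to the correlation measure of the limit process.

Choose smooth $\psi_l$ of compact support in $(0,\infty)$, equal to $1$ on $I_l$ and to $0$ on the other intervals. Applying $L_{\psi_l}$ to $F$ replaces $f$ by $\partial_lf$. Repeated use of eq.\ \eqref{ibp} gives, for every multi-index $m$,
\[
\int R_k\,\partial^mf=\E[FP_m],
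\]
where $P_m$ is a fixed polynomial in the $A_{\psi_l}$ and their iterated derivatives along the $L_{\psi_l}$.

These quantities are easily bounded. The difference quotient $(\psi_l(s)-\psi_l(t))/(s-t)$ and each of its derivatives is $O\big((1+s)^{-1}(1+t)^{-1}\big)$. The two sums in $A_{\psi_l}$ and their derivatives are therefore $O(1+G(1)^2)$. In the last term $\ga L_{\psi_l}W/W$, every derivative of $W$ along the $L_{\psi_l}$ is $O(G(1))$, and $1/W\le\ga/W\le C\xi^d$. So $|P_m|$ is bounded by an $N$-independent polynomial in $G(1)$ and $\xi$, and
\[
\Big|\int R_k\,\partial^mf\Big|\le C_m\|f\|_\infty .
\]
By the Sobolev embedding theorem the continuous functions $R_k$ are locally bounded in $C^1$, uniformly in $N$. The Arzel\`a-Ascoli theorem turns their weak convergence into locally uniform convergence. The choice $F=f(\la_1)$ does the same for the first eigenvalue. Everything applies equally to the standard WL ensemble, so $\vartheta^{(\beta)}_\nu$ and $\wp^{(\beta)}_\nu$ exist and are continuous at distinct positive arguments.

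Since $\eta$ and $(\zeta_j)$ are independent, the continuous limit equals the integral in eq.\ \eqref{genBessel} almost everywhere. It remains to see that this integral is continuous. By Fatou's lemma it is nowhere larger than the continuous limit, so it is locally bounded. Apply this bound with $2y$ in place of $y$ and with some $\al'\in(-1,\al)$ in place of $\al$. After rescaling $\eta$, it says that the integral stays locally bounded when $e^{-\eta}\eta^\al$ is replaced by $e^{-\eta/4}\eta^{\al'}$. The contributions of small and of large $\eta$ to eq.\ \eqref{genBessel} are therefore locally uniformly small, which gives continuity. The same reasoning covers the first eigenvalue, and the proof of Theorem \ref{thm2} is complete.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
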